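# Stability of Distributed Optimal Control of DC Microgrids: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the stability theorem of Abdolmaleki and Bergna-Diaz for dc microgrids with constant impedance, current, and power loads under consensus-based secondary control. An equilibrium is assumed to exist in the region where the load conductances dominate the constant power loads, and the effective resistance of the generator branches is assumed to be positive definite. The closed loop is written as an RLC circuit, and one square is added to its energy. Two differentiations then show that every solution starting in an energy ball inside that region converges exponentially to an equilibrium. Neither LaSalle's principle nor any other stability theorem is used. If every bus has a conductance or a constant power load, the limit differs from the given equilibrium only by an offset of the controller states. Without constant power loads, convergence is global. Finally, an example shows that the offset cannot be removed and that the whole region need not be attracted, so the original statement has to be read with these two qualifications.

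**Index Terms.** DC microgrid, distributed control, economic dispatch, exponential stability, strict Lyapunov function.

## I. Introduction

The distributed generators (DGs) of a dc microgrid (MG) are expected to supply the loads at low cost while holding the voltage level near its nominal value. Consensus-based secondary control pursues both aims using only messages between neighboring DGs. Its stability analysis must deal with two features of the closed loop. Constant power loads (CPLs) contribute negative incremental conductance, and the consensus integrators dissipate no energy.

Abdolmaleki and Bergna-Diaz [1] designed such a controller for MGs with dynamic lines and constant impedance, current, and power (ZIP) loads. Their main theorem [1, Prop. 2] asserts asymptotic stability in a region where the load conductances dominate the CPLs. They deduce global stability in the absence of CPLs [1, Cor. 1] and show that the equilibrium meets both control aims [1, Prop. 3].

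### A. Existing Literature and Research Gap

In [1], the plant, the controller, and their interconnection are put in incremental port-Hamiltonian form, and their passivity properties are combined into an energy balance. The energy is only nonincreasing, so convergence is obtained from LaSalle's principle [2], which rests on the theory of limit sets. A closely related controller for proportional current sharing appears in [3]. In [4], where exponential loads are allowed, convergence again comes from LaSalle's principle and an analysis of the largest invariant set.

Exponential convergence is known for other closed loops. In [5] and [6], it is derived for linear models. In [7], it is obtained for a controller with leakage terms, without CPLs and under a time-scale separation. For ac networks, a strict Lyapunov function is built in [8] by adding two small cross terms to the energy. One must then verify that the function remains positive and that a block matrix is positive definite. A cross term is also used for damped wave networks in [9]. None of [3]–[9] treats the closed loop of [1], and we know of no other proof of its stability theorem.

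### B. Contributions

The proof given here keeps the energy balance of [1], which is rederived in one line, and replaces the rest of the argument. The inductor equations show that one linear combination $\boldsymbol\xi$ of the states satisfies $\dot{\boldsymbol\xi}=-\boldsymbol\xi+\mathbf f$, where $\mathbf f$ involves only quantities that dissipate energy. Adding $|\boldsymbol\xi|^2$ to a multiple of the energy therefore gives a function that decays exponentially. No limit sets, invariant-set analysis, or block-matrix estimates are needed.

Under Assumptions 1 and 2 below, the same calculation gives both the regional result and, without CPLs, the global one. It covers every sublevel set to which the argument of [1] applies, and it also yields exponential convergence and the limit point. Two points of the original statement need qualification: the controller states converge only up to an offset, and the region in the theorem need not be a region of attraction.

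The underlying devices are not new. The variable $\boldsymbol\xi$ is of the kind used in Luenberger's reduced-order observer [10], and making a Lyapunov function strict by adding an observer term is the method of Praly [11]. The circuit view of the controller is taken from [1]. Conserved sums of consensus states are familiar; see, e.g., [5], [12]. The contribution is the explicit choice of $\boldsymbol\xi$ for this system and the short proof that results.

Section II recalls the model and the control aims. Section III contains the stability proof and the equilibrium analysis. Section IV gives the example, and Section V concludes.

In what follows, $|\cdot|$ is the Euclidean norm, $\mathcal I$ is the identity matrix, and $\mathbf 1$ is the vector of ones. The symbols $\mathrm{col}$ and $\mathrm{diag}$ denote vertical and block-diagonal stacking. A bar marks an equilibrium value, and a tilde marks the deviation from it. A square matrix, symmetric or not, is called positive definite if its quadratic form is.

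## II. Microgrid Modeling and Control Objectives

### A. Electric Network, Generators, and Loads

Let $\mathbf I_{\mathcal G}$ and $\mathbf I_{\mathcal E}$ be the currents of the generators and the lines. Let $\mathbf V_{\mathcal G}$ be the generator voltages and $\mathbf V_{\mathcal N}=\mathrm{col}\{V_k\}$ the bus voltages. The model of [1] is

$$\mathbf L_{\mathcal G}\dot{\mathbf I}_{\mathcal G}=\mathbf V_{\mathcal G}-\mathcal B_{\mathcal G}^\top\mathbf V_{\mathcal N}-\mathbf R_{\mathcal G}\mathbf I_{\mathcal G},\tag{1a}$$

$$\mathbf L_{\mathcal E}\dot{\mathbf I}_{\mathcal E}=-\mathcal B_{\mathcal E}^\top\mathbf V_{\mathcal N}-\mathbf R_{\mathcal E}\mathbf I_{\mathcal E},\tag{1b}$$

$$\mathbf C_{\mathcal N}\dot{\mathbf V}_{\mathcal N}=\mathcal B_{\mathcal G}\mathbf I_{\mathcal G}+\mathcal B_{\mathcal E}\mathbf I_{\mathcal E}-\mathrm{col}\{G_kV_k+I_k^{\rm cte}+P_k/V_k\},\tag{1c}$$

$$\mathbf V_{\mathcal G}=V_{\rm nom}\mathbf 1-\mathbf R_D\mathbf I_{\mathcal G}+\mathbf u.\tag{1d}$$

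The matrices $\mathbf L_{\mathcal G}$, $\mathbf L_{\mathcal E}$, $\mathbf R_{\mathcal G}$, $\mathbf R_{\mathcal E}$, and $\mathbf C_{\mathcal N}$ are diagonal with positive diagonal entries. The matrix $\mathbf R_D$ holds the droop coefficients, and $\mathcal B_{\mathcal G}$, $\mathcal B_{\mathcal E}$ are incidence matrices. The load constants $G_k\ge0$, $I_k^{\rm cte}$, and $P_k$ are otherwise arbitrary. Fractions with numerator $P_k=0$ are read as zero.

### B. Economic Dispatch and Voltage Formation

A current $I$ from DG $i$ costs $\alpha_iI^2+\beta_iI+\gamma_i$, where $\alpha_i>0$. With $\boldsymbol\alpha=\mathrm{diag}\{\alpha_i\}$ and $\boldsymbol\beta=\mathrm{col}\{\beta_i\}$, the incremental costs are $\boldsymbol\lambda=2\boldsymbol\alpha\mathbf I_{\mathcal G}+\boldsymbol\beta$. The steady-state objectives are equal incremental costs and a nominal weighted average voltage:

$$\boldsymbol\lambda=\lambda_{\rm opt}\mathbf 1\quad\text{for some scalar }\lambda_{\rm opt},\tag{2a}$$

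$$\mathbf 1^\top\boldsymbol\alpha^{-1}\mathbf V_{\mathcal G}=V_{\rm nom}\,\mathbf 1^\top\boldsymbol\alpha^{-1}\mathbf 1.\tag{2b}$$

Condition (2a) implies optimal dispatch. Indeed, any redistribution $\mathrm{col}\{\Delta_i\}$ of the currents with $\sum_i\Delta_i=0$ then changes the total cost by $\sum_i\alpha_i\Delta_i^2\ge0$.

## III. Closed-Loop Stability and Equilibrium Analysis

### A. The Distributed Controller

Let $\mathcal L=\mathcal L^\top$ be the Laplacian of the undirected communication graph. After its port variables are eliminated, the controller [1, (8b), (9a)] reads

$$\dot{\mathbf x}_c=-\mathbf k_I\mathcal L(\mathbf w^{-\top}\mathbf I_{\mathcal G}+\mathbf b_c),\tag{3a}$$

$$\mathbf u=-\mathbf r\mathbf I_{\mathcal G}+\mathbf w^{-1}\mathcal L\mathbf x_c+\mathbf b.\tag{3b}$$

Here $\mathbf k_I=\mathrm{diag}\{k_i^I\}$ with $k_i^I>0$, the matrices $\mathbf r$ and $\mathbf w$ are square, $\mathbf w$ is invertible, and $\mathbf b$, $\mathbf b_c$ are constant vectors.

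*Assumption 1:* The system (1), (3) has an equilibrium with $\bar V_k\neq0$ and $G_k\bar V_k^2>P_k$ at every bus where $P_k\ne0$.

*Assumption 2:* The matrix $\mathbf R_{\mathcal G}+\mathbf R_D+\mathbf r$ is positive definite.

Assumption 1 is [1, Assumption 4] together with the requirement, implicit in [1], that the equilibrium lie in the region considered there. Assumption 2 is weaker than the hypothesis of [1, Prop. 2] that $\mathbf R_D+\mathbf r$ be positive definite.

### B. The Closed Loop as an RLC Circuit

The load current at bus $k$ differs from its equilibrium value by $g_k\tilde V_k$, where

$$g_k=G_k-\frac{P_k}{\bar V_kV_k}.$$

Group the integrators with the capacitors by setting $\mathbf i=\mathrm{col}\{\tilde{\mathbf I}_{\mathcal G},\tilde{\mathbf I}_{\mathcal E}\}$ and $\mathbf v=\mathrm{col}\{\tilde{\mathbf V}_{\mathcal N},\tilde{\mathbf x}_c\}$. Subtracting the equilibrium equations from (1) and (3) gives

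$$\mathbf L\frac{d\mathbf i}{dt}=-\mathbf R\mathbf i-\mathbf B^\top\mathbf v,\qquad \mathbf C\frac{d\mathbf v}{dt}=\mathbf B\mathbf i-\mathbf G\mathbf v,\tag{4}$$

where

$$\mathbf L=\mathrm{diag}\{\mathbf L_{\mathcal G},\mathbf L_{\mathcal E}\},\qquad \mathbf R=\mathrm{diag}\{\mathbf R_{\mathcal G}+\mathbf R_D+\mathbf r,\ \mathbf R_{\mathcal E}\},$$

$$\mathbf C=\mathrm{diag}\{\mathbf C_{\mathcal N},\mathbf k_I^{-1}\},\qquad \mathbf G=\mathrm{diag}\{\mathrm{diag}\{g_k\},\mathbf 0\},\qquad \mathbf B=\begin{bmatrix}\mathcal B_{\mathcal G}&\mathcal B_{\mathcal E}\\-\mathcal L\mathbf w^{-\top}&\mathbf 0\end{bmatrix}.$$

Only $\mathbf G$ depends on the state $\mathbf z=\mathrm{col}\{\mathbf i,\mathbf v\}$. Balls and orthogonality will refer to the energy norm, defined by $\|\mathbf z\|^2=\mathbf i^\top\mathbf L\mathbf i+\mathbf v^\top\mathbf C\mathbf v$. The region of interest is the open set

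$$\mathbb S=\{\mathbf z:\ V_k\ne0\text{ and }g_k>0\text{ whenever }P_k\neq0\},$$

which contains the origin by Assumption 1.

Call bus $k$ *damped* if $(G_k,P_k)\ne(0,0)$. On $\mathbb S$, one has $g_k>0$ at the damped buses and $g_k=0$ at the others. The region in [1] requires $g_k>0$ at all buses. It therefore equals $\mathbb S$ if every bus is damped, and it is empty otherwise.

### C. Stability Analysis

Let $\mathbf d$ stack $\mathbf i$ and the deviations $\tilde V_k$ of the damped buses, and define

$$\boldsymbol\xi=\mathbf L\mathbf i+\mathbf B^\top\mathbf v,\qquad \mathbb K=\{\mathbf z:\ \mathbf d=\mathbf 0,\ \boldsymbol\xi=\mathbf 0\}.$$

A unit of time is fixed, so fluxes and voltages may be added. Both $\mathbf d$ and $\boldsymbol\xi$ are linear in $\mathbf z$, so $\mathbb K$ is a subspace.

*Proposition 1:* Let Assumptions 1 and 2 hold.

1. Every ball $\{\|\mathbf z\|\le\rho\}$ contained in $\mathbb S$ is forward invariant.

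2. For every compact set $\Omega\subset\mathbb S$, and in particular for such a ball, there are $m,c>0$ such that every solution staying in $\Omega$ satisfies
$$\|\mathbf z(t)-\mathbf z_\infty\|\le m\,e^{-ct}\,\|\mathbf z(0)-\mathbf z_\infty\|,\qquad t\ge0.\tag{5}$$
Here $\mathbf z_\infty$ is the orthogonal projection of $\mathbf z(0)$ onto $\mathbb K$, and it is an equilibrium.

3. If every bus is damped, then
$$\mathbb K=\{\mathbf z:\ \mathbf i=\mathbf 0,\ \tilde{\mathbf V}_{\mathcal N}=\mathbf 0,\ \mathcal L\tilde{\mathbf x}_c=\mathbf 0\},\tag{6}$$
so the limit has the same currents, voltages, and control input as the given equilibrium.

*Proof:* On $\Omega$, the $g_k$ of the damped buses lie between two positive constants. Multiplying the equations (4) by $2\mathbf i^\top$ and $2\mathbf v^\top$ and adding them gives, for some $\delta>0$,

$$\frac{d}{dt}\|\mathbf z\|^2=-2\mathbf i^\top\mathbf R\mathbf i-2\mathbf v^\top\mathbf G\mathbf v\le-\delta|\mathbf d|^2\quad\text{on }\Omega.\tag{7}$$

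The middle expression is nonpositive on all of the open set $\mathbb S$. A solution starting in a closed ball inside $\mathbb S$ therefore stays in it and exists for all $t\ge0$. This proves 1.

A point of $\mathbb K$ has the form $\mathrm{col}\{\mathbf 0,\boldsymbol\nu\}$ with $\mathbf B^\top\boldsymbol\nu=\mathbf 0$ and $\mathbf G\boldsymbol\nu\equiv\mathbf 0$. By (4), it is an equilibrium, and $\boldsymbol\nu^\top\mathbf C\mathbf v$ is constant along every solution. Hence the projection of $\mathbf z(t)$ onto $\mathbb K$ is always $\mathbf z_\infty$. The squared distance to $\mathbb K$ is thus $H=\|\mathbf z-\mathbf z_\infty\|^2=\|\mathbf z\|^2-\|\mathbf z_\infty\|^2$, and (7) gives $\dot H\le-\delta|\mathbf d|^2$.

Next, differentiate $\boldsymbol\xi$ along (4) and substitute $\mathbf B^\top\mathbf v=\boldsymbol\xi-\mathbf L\mathbf i$:

$$\dot{\boldsymbol\xi}=-\boldsymbol\xi+\mathbf f,\qquad \mathbf f=(\mathbf L-\mathbf R+\mathbf B^\top\mathbf C^{-1}\mathbf B)\,\mathbf i-\mathbf B^\top\mathbf C^{-1}\mathbf G\mathbf v.\tag{8}$$

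On $\Omega$, one has $|\mathbf f|\le\kappa|\mathbf d|$ for some $\kappa$. Since $2\boldsymbol\xi^\top\mathbf f\le|\boldsymbol\xi|^2+|\mathbf f|^2$, it follows that $\frac{d}{dt}|\boldsymbol\xi|^2\le-|\boldsymbol\xi|^2+\kappa^2|\mathbf d|^2$. Therefore

$$W=\frac{1+\kappa^2}{\delta}H+|\boldsymbol\xi|^2\qquad\text{satisfies}\qquad\dot W\le-|\mathbf d|^2-|\boldsymbol\xi|^2.\tag{9}$$

Now $H$, $W$, and $|\mathbf d|^2+|\boldsymbol\xi|^2$ are nonnegative quadratic forms in $\mathbf z$ that vanish exactly on $\mathbb K$. Each is therefore bounded by a constant multiple of each of the others. Thus $\dot W\le-2cW$ for some $c>0$, and (5) follows. This proves 2.

Finally, if every bus is damped, then $\mathbf d=\mathbf 0$ means $\mathbf i=\mathbf 0$ and $\tilde{\mathbf V}_{\mathcal N}=\mathbf 0$. The equation $\boldsymbol\xi=\mathbf 0$ then reduces to $\mathbf w^{-1}\mathcal L\tilde{\mathbf x}_c=\mathbf 0$, which proves 3. ∎

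*Remark 1:* Proposition 1 gives [1, Prop. 2] with the qualifications stated in Section I. All small balls lie in $\mathbb S$, so the equilibrium is Lyapunov stable. By (5), it is exponentially stable within the invariant subspace $\mathbb K^\perp$. If every bus is damped and the communication graph is connected, this subspace is the hyperplane $\sum_i\tilde x_i^c/k_i^I=0$. Off the hyperplane, the controller states merely acquire a common offset:

$$\tilde{\mathbf x}_c(t)\to\frac{\sum_i\tilde x_i^c(0)/k_i^I}{\sum_i1/k_i^I}\,\mathbf 1.$$

*Remark 2:* No part of the domain obtainable from the argument of [1] is lost. That argument applies LaSalle's principle on the intersection of $\mathbb S$ with an energy ball, and the principle needs this intersection to be compact. Since the ball is connected and $\mathbb S$ is open and contains its center, this happens only when the whole ball lies in $\mathbb S$. Proposition 1 covers every such ball.

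*Corollary 1:* Let Assumptions 1 and 2 hold, and let $P_k=0$ for all $k$. Then (5) holds for all solutions, with the same $m$ and $c$. Moreover, (6) holds if all $G_k>0$, or if all equilibria have the same currents and bus voltages (cf. [1, Assumption 3]).

*Proof:* Here $\mathbb S$ is the whole space and $\mathbf G$ is constant, so the same $\delta$ and $\kappa$ serve everywhere. If all $G_k>0$, every bus is damped. If the electrical equilibrium is unique, the points of $\mathbb K$, being equilibria, have $\tilde{\mathbf V}_{\mathcal N}=\mathbf 0$, and (6) follows as before. ∎

### D. Equilibrium Analysis

The tuning implemented in [1] is, for some $k_P\ge0$,

$$\mathbf w^{-1}=2\boldsymbol\alpha,\quad \mathbf b_c=\boldsymbol\beta,\quad \mathbf r=-\mathbf R_D+4k_P\boldsymbol\alpha\mathcal L\boldsymbol\alpha,\quad \mathbf b=-2k_P\boldsymbol\alpha\mathcal L\boldsymbol\beta.\tag{10}$$

*Proposition 2:* Under (10), Assumption 2 holds, and (2b) holds at all times. If the communication graph is connected, then (2a) holds at every equilibrium, including the limits in Proposition 1 and Corollary 1.

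*Proof:* The matrix $\mathbf R_D+\mathbf r=4k_P\boldsymbol\alpha\mathcal L\boldsymbol\alpha$ is positive semidefinite, which gives Assumption 2. Substituting (10) into (1d) and (3) yields

$$\mathbf V_{\mathcal G}=V_{\rm nom}\mathbf 1+2\boldsymbol\alpha\mathcal L(\mathbf x_c-k_P\boldsymbol\lambda),\qquad \dot{\mathbf x}_c=-\mathbf k_I\mathcal L\boldsymbol\lambda.$$

Since $\mathbf 1^\top\mathcal L=\mathbf 0^\top$, the first equation implies (2b). At an equilibrium, the second gives $\mathcal L\boldsymbol\lambda=\mathbf 0$, which is (2a) for a connected graph. ∎

## IV. Case Studies

The following example shows that the two qualifications come from the system and not from the proof. Connect two DGs to a single bus, with no lines and with one communication link of unit weight. Take

$$\mathbf L_{\mathcal G}=2\mathcal I,\qquad \mathbf R_{\mathcal G}=\mathbf R_D=\mathbf w=\mathbf k_I=\mathcal I,\qquad \mathbf r=\mathbf 0,\qquad \mathbf b=\mathbf b_c=\mathbf 0,$$

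together with $\mathbf C_{\mathcal N}=G_1=P_1=1$, $I_1^{\rm cte}=0$, and $V_{\rm nom}=9/2$. The total generator current $I$ and the bus voltage $V$ obey

$$\dot I=\tfrac92-I-V,\qquad \dot V=I-V-1/V.$$

There is an equilibrium with $\bar V=2$, both generator currents equal to $5/4$, and $\bar{\mathbf x}_c=\mathbf 0$. It satisfies the hypotheses of [1, Prop. 2], and $\mathbb S$ contains every state with $V>1/2$.

### A. The Controller Offset

Replacing $\bar{\mathbf x}_c$ by $\bar{\mathbf x}_c+s\mathbf 1$ gives another equilibrium for every real $s$, because $\mathcal L\mathbf 1=\mathbf 0$. The same is true for every system of the form (1), (3). No equilibrium is therefore asymptotically stable in the full state space. The proof in [1] passes over this point when it infers $\tilde{\mathbf x}_c=\mathbf 0$ from $\dot{\tilde{\mathbf x}}_c=\mathbf 0$.

### B. Voltage Collapse From Inside the Region

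Start at $V=2$ and $I=-20$, which is a state in $\mathbb S$. While $V>0$, one has $\dot I\le\frac92-I$, and hence

$$I(t)\le\tfrac92-\tfrac{49}{2}e^{-t}<-10\qquad\text{for }0\le t\le\tfrac12.$$

During this time $\dot V<I<-10$, so the voltage falls to zero before $t=1/5$. Thus membership of the initial state in $\mathbb S$ does not by itself imply convergence.

## V. Conclusions

The stability theorem of [1] follows from the energy balance (7) and the first-order equation (8), with no appeal to an invariance principle. Under Assumptions 1 and 2, solutions converge exponentially from every energy ball contained in $\mathbb S$, and from every initial state when there are no CPLs. If every bus is damped, the limit is the given equilibrium up to an unavoidable controller offset. With the tuning (10) and a connected communication graph, the limit meets both control objectives.
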